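# Inverse Reinforcement Learning Through an Arbitrary Unknown Sensor: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A learner knows the dynamics of a task with $n$ states and $A$ actions, but sees the expert only through an unknown noisy sensor. Let $D$ be the number of ordered pairs of states at which the sensor has different output distributions. We prove that, for almost all dynamics and rewards and for all state sensors at once, the readings determine the expert's policy and the sensor if $D>n(A-1)$. If $D<n(A-1)$, a continuum of policies explains them. In particular, with two actions and at least three states, every nonconstant sensor suffices. The recovery is also stable. After a small random perturbation of arbitrary dynamics, $n^{O(\log n)}$ demonstrations suffice through a single unknown balanced bit, and this order is necessary. For sensors that also depend on the action, we give an online method that learns a feature-based reward without estimating the sensor.

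**Keywords:** Observation model, Inverse reinforcement learning, Identifiability, Smoothed analysis

## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward from an expert's behavior. A robot that learns by watching receives only sensor readings of that behavior, and it seldom knows how they were produced. Arora, Doshi and Banerjee [1] study this situation for a robot watching a person sort onions. Their method, RIMEO, assumes known observation features with independent errors, and fits the error rates to a classifier's confidence scores. Its sample bound assumes that this estimate concentrates around the true observation model. The underlying question remains: *do the readings and the known dynamics determine the expert at all?*

Consider an extreme case in which the camera is replaced by one unreliable lamp. The lamp tends to light up in some states, and the learner knows neither those states nor the error rates. Many states are then *aliased*, meaning that they have the same output distribution. The hidden Markov model (HMM) of the readings is not identifiable, so its transition matrix cannot be learned first and passed to an IRL method.

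This paper shows that the known dynamics remove the ambiguity, and determines when they do.

- **Identifiability.** Each ordered pair of distinguishable states removes exactly one degree of freedom from the policy, however noisy the sensor is. Once the pairs outnumber the degrees of freedom, the policy and the sensor are unique (Theorem 1).
- **Sample complexity.** Under smoothed dynamics, an arbitrary reward can be learned through a worst-case aliased sensor from quasi-polynomially many demonstrations (Theorem 2). The exponent has the optimal order (Theorem 4).
- **State-action sensors.** For a fixed number of reward features, the sensor may depend on both state and action, as in [1]. The computation per demonstration is then polynomial (Theorem 3).

## 2 Related Work

Robust IRL [2] and a recent consistent method for inverse optimal control [3] use a given observation model. With perfect observations, the soft-optimal policy determines the reward exactly up to shaping [4], so the policy is the natural target. Identification with latent or mismeasured states has been obtained under invertibility or rank conditions on the proxies [5, 6]. A one-bit reading of many states does not have full rank. Zweig and Bruna [7] treat imitation across an unknown relabeling of states, which involves no aliasing.

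The ambiguity of aliased HMMs is classical [8, 9]. Equivalent models are related by block similarity transformations [10], and Lemma 1 is a version of this fact. For two classes of sizes $n_1,n_2$, at most $2n_1n_2$ parameters are identifiable [11]. This count underlies the negative half of Theorem 1. The new half is that it is attained, with global uniqueness, against all competing policies and sensors. Weiss and Nadler [12] learn HMMs with one aliased pair, and Sharan et al. [13] describe learning aliased HMMs as a long-standing problem.

For small alphabets, Huang et al. [14] show that exact moments on logarithmic windows determine a generic HMM. Finite-sample results assume sparse transitions together with random [13] or perturbed [15] emissions, which rules out worst-case aliasing. Here only the dynamics are perturbed, in the sense of smoothed analysis [16], and the expert responds to the perturbation.

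We borrow observable operators from spectral learning [17] and adaptive exposure of a Gaussian matrix from query lower bounds [18]. Theorem 3 follows the embedding principle that $O(K)$ generic measurements determine $K$ parameters [19]. Theorem 4 adapts the fast-forgetting idea of [13].

## 3 Background

The states are $S=\{1,\dots,n\}$, there are $A$ actions with $2\le A\le n$, and the discount is $\gamma\in(0,1)$. The known dynamics form an $nA\times n$ stochastic matrix $T$ with rows $T_{sa}$. For a reward $R$, the expert follows the maximum causal entropy policy [20]:

$$V(s)=\log\sum_a e^{R(s,a)+\gamma T_{sa}V},\qquad \pi(a|s)=e^{R(s,a)+\gamma T_{sa}V-V(s)}.\tag{1}$$

Write $p_s=\pi(\cdot|s)$ and $d(\pi,\pi')=\max_s\|p_s-p'_s\|$, where norms are Euclidean unless marked. The state chain $P=P_\pi$ has rows $P_s=\sum_a\pi(a|s)T_{sa}$. Every positive policy $\pi$ arises from the reward $\log\pi$.

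### 3.1 IRL with an Unknown Observation Model

Demonstrations are independent and start from an unknown distribution $\nu$. Given the trajectory, the readings $y_t\sim O(\cdot|s_t,a_t)$ are independent and lie in a finite set. The learner sees only the readings and does not know $O$.

We call $O$ a *state sensor* if it does not depend on the action, and then write $O_s=O(\cdot|s)$. Its *classes* are the maximal sets of states sharing one output distribution. Its *resolution* is

$$D=\#\{(s,s'):O_s\ne O_{s'}\}=n^2-\sum_{\text{classes }C}|C|^2 .$$

An *explanation* is a stationary policy $\pi'$, a state sensor $O'$ and a start distribution $\nu'$ that reproduce, under $T$, the law of the readings. Let $\mathcal E$ be the set of policies that occur in explanations.

### 3.2 Smoothed Dynamics

For the finite-sample results, fix $\delta\in(0,1/2)$ and put $\zeta=\sqrt{2\log(2n^2A/\delta)}$.

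**DEFN 3.1 (SMOOTHING).** *Let $\bar T$ be any stochastic matrix with entries at least $2\sigma\zeta$. The smoothed dynamics are $T=\bar T+\sigma Z$, where the rows of $Z$ are independent standard Gaussians in $\mathbf 1^\perp$. The reward, the sensor and $\nu$ are fixed before $Z$ is drawn. The expert solves (1) for $T$.*

Any dynamics meet the entry bound after mixing with uniform transitions with weight $2n\sigma\zeta\le1$. Let $\Omega$ and $\Omega^+$ be the sets of matrices with unit row sums whose entries are within $\sigma\zeta$ and $2\sigma\zeta$ of $\bar T$, respectively. Both consist of stochastic matrices, and $\Pr(T\notin\Omega)\le\delta$. Draws outside $\Omega$ count as failures.

## 4 Learning the Observation Model

The first step removes the noise from the problem and leaves only the aliasing. All proofs are in the appendices. Call a matrix $P$ with $P\mathbf 1=\mathbf 1$ *regular* if:

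1. all its square submatrices are invertible;
2. the vectors $\nu^\top P^k$, $k\ge0$, span $\mathbb R^n$;
3. for each nonempty $C\subsetneq S$, the vectors $\mathbf 1$ and $P^k\mathbf 1_C$, $k\geq0$, span $\mathbb R^n$;
4. distinct sets $C$ have distinct sums $\sum_{s\in C}P_{ss}$.

For a permutation $\varsigma$ of $S$, define the affine space

$$\mathcal G_\varsigma=\{G:\ G\mathbf 1=\mathbf 1,\ \ G_{ss'}=0\text{ unless }s'\text{ is in the class of }\varsigma(s)\}.$$

**LEMMA 1 (SIMILARITY).** *Let $P$ be regular and $D>0$. For every explanation there are a permutation $\varsigma$ and an invertible $G\in\mathcal G_\varsigma$ with*
$$P_{\pi'}=GPG^{-1},\qquad O'_s=O_{\varsigma(s)},\qquad \nu'^\top G=\nu^\top .$$
*Conversely, any policy, sensor and distribution satisfying these identities form an explanation.*

Counting the parameters of $G$ does not prove uniqueness. A competing policy may differ from the expert at only a few states, and the dynamics constrain it only there. The next lemma shows that the freedom in $G$ shrinks in the same proportion.

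**LEMMA 2 (PROPORTIONAL FREEDOM).** *Let $P$ be regular and $D>0$. For every $\varsigma$ and every $J\subseteq S$, the affine space*
$$\mathcal G_{\varsigma,J}=\{G\in\mathcal G_\varsigma:\ (GP)_s=(PG)_s\text{ for all }s\notin J\}$$
*has dimension at most $|J|\,(n-1-D/n)$.*

**THEOREM 1 (THRESHOLD).** *Fix a start distribution $\nu$ with full support. For Lebesgue-almost every $(T,R)$, the following hold for all state sensors simultaneously.*

1. *If $D>n(A-1)$, the only explanation is $(\pi,O,\nu)$.*
2. *If $D=n(A-1)$, the set $\mathcal E$ is finite.*
3. *If $D<n(A-1)$, the set $\mathcal E$ has dimension exactly $n(A-1)-D$.*

Full support is needed only for the lower bound in part 3. The sensor may be chosen adversarially after $T$ and $R$.

Every nonconstant sensor has $D\ge2(n-1)$, so it identifies the expert when $A=2$ and $n\ge3$. A noisy bit that splits the states in half suffices whenever $A\le n/2$. Restricting the reward lowers the requirement.

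**COROLLARY 1 (FEATURES).** *Let $R=\phi_0+\sum_{k=1}^K\theta_k\phi_k$ with known $\phi_k\in\mathbb R^{nA}$. For almost every $(T,\phi,\theta)$, every state sensor with $K<\min\{D,n(A-1)\}$ determines $\theta$. If $A\ge3$, every nonconstant sensor therefore determines up to $2n-3$ weights.*

## 5 Robust Incremental IRL

From now on the dynamics are smoothed and the readings are encoded as numbers in $[0,1]$. Put $f(s,a)=\mathbb E[y|s,a]$ and $\bar f(s)=\sum_a\pi(a|s)f(s,a)$.

**DEFN 5.1 (VISIBILITY).** *The expert is $(r,\Delta)$-visible if, for every $\lambda\in\mathbb R$, at least $r$ states satisfy $|\bar f(s)-\lambda|>\Delta$.*

For a state sensor, this condition concerns the sensor alone. One binary feature is enough if it holds in at least $r$ states, fails in at least $r$ states, and is flipped with an unknown probability below $\frac12-\Delta$.

Assume $r\ge6$, and set

$$\ell=\lceil\log_2n+6n/r\rceil+3,\qquad L=\frac{nA}{\sigma\Delta\delta\gamma(1-\gamma)},\qquad\Lambda=L^\ell .$$

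Define $n\times nA$ matrices $M_0,M_1$ by $(M_iz)(s)=\sum_a\pi(a|s)f(s,a)^i z(s,a)$, and let $B_i=M_iT$. Thus $B_0=P$. For a binary word $w$ of length $k$, put $B_w=B_{w_1}\cdots B_{w_k}$. Then

$$m_w:=\mathbb E\prod_{t:\,w_t=1}y_t=\nu^\top B_w\mathbf 1 .\tag{2}$$

Let $X$ have columns $x_w=B_w\mathbf 1$ and let $U$ have rows $u_w=\nu^\top B_w$, in both cases for $|w|\le\ell$.

### 5.1 The Method

Learning proceeds in sessions, as in the I2RL framework used by [1]. The learner reads $2\ell+1$ steps of each demonstration. Between sessions it keeps the count $N$ and the running averages $\hat m_w$ for $|w|\le2\ell+1$. When $r=\Omega(n)$, this summary consists of $O(n^2)$ numbers. A session ends with one of two estimators.

**Moment fitting (state sensors, arbitrary rewards).** Choose $(\hat\pi,\hat f,\hat\nu)$ with $\hat f\in[0,1]^n$ to minimize the largest difference between its moments (2) and the $\hat m_w$. After an arbitrarily small mixture with the uniform policy, $\log\hat\pi$ is a corresponding reward.

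**Trace fitting (arbitrary sensors, $K$ features).** Let $R=\theta^*\cdot\phi$, with known $\phi(s,a)\in[0,1]^K$ and $\theta^*\in[-1,1]^K$. Form $\hat H=(\hat m_{ww'})$ and $\hat H_0=(\hat m_{w0w'})$ over $|w|,|w'|\le\ell$. Put $\hat W=\hat H_0\hat H_n^+$, where $\hat H_n$ is the best rank-$n$ approximation of $\hat H$. Return the point $\hat\theta$ of a grid that minimizes

$$\sum_{j=1}^{4K+3}\big(\operatorname{tr}\hat W^j-\operatorname{tr}P_{\pi_\theta}^j\big)^2 .$$

With exact moments, $\hat W$ has the nonzero eigenvalues of $P$, so the sensor drops out.

### 5.2 Convergence Properties

In this section and Appendix B, $C$ and the constants in $O(\cdot)$ are absolute, and $\sigma_k$ denotes the $k$th largest singular value.

**LEMMA 3 (CONDITIONING).** *With probability $1-O(\delta)$, if the expert is $(r,\Delta)$-visible, then:*

- *(a) $\sigma_n(X),\sigma_n(U)\ge\Lambda^{-O(1)}$;*
- *(b) $\sigma_n(P)\ge L^{-O(1)}$;*
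- *(c) $\sigma_k([e_s,Pe_s,\dots,P^{k-1}e_s])\ge L^{-O(k^2)}$ for all $s$ and all $k\le n-2$.*

Conditioning determines the model only up to similarity. The next two theorems show that the dynamics remove this ambiguity stably.

**THEOREM 2 (ARBITRARY REWARDS).** *Take any reward, any $\nu$, and any state sensor for which the expert is $(r,\Delta)$-visible. Let $b\ge1$ be an integer with $r\ge4An^{1/b}$. With probability $1-O(\delta)$, for all $\varepsilon\in(0,1)$, moment fitting gives $d(\hat\pi,\pi)\le\varepsilon$ in every session with*
$$N\ge(\Lambda/\varepsilon)^{(Cn/r)^b}.$$

If $r\ge\beta n$ and $A\le n^{1-\beta}$ for a constant $\beta>0$, then $b$ can be constant for large $n$. The bound becomes $L^{O_\beta(\log n)}\varepsilon^{-O_\beta(1)}$. Taking $b=\lceil\log_2n\rceil$ gives an explicit bound whenever $r\ge8A$. This requirement has the right order: the indicator of $r\le(A-1)/2$ states has $D<n(A-1)$.

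**THEOREM 3 (ARBITRARY SENSORS).** *Let $n\ge4K+5$ and $\varepsilon\in(0,1)$. Take any features, weights, $\nu$ and state-action sensor, and use a grid of spacing $\varepsilon^5L^{-CK^2}$. With probability $1-O(\delta)$, if the expert is $(r,\Delta)$-visible, trace fitting gives $d(\pi_{\hat\theta},\pi)\le\varepsilon$ in every session with*
$$N\ge L^{C(K^2+\ell)}\varepsilon^{-11}.$$
*Each demonstration costs $2^{O(\ell)}$ arithmetic operations, and each estimate costs $2^{O(\ell)}L^{O(K^3)}\varepsilon^{-O(K)}$.*

**THEOREM 4 (LOWER BOUND).** *Fix $\delta$ and $\gamma$. For large even $n$, there is a smoothed instance with $A=2$, $r=n/2$ and $L=n^{O(1)}$, and a random reward independent of $T$, with the following property. With probability $1-\delta-o(1)$ over $T$, every learner that sees at most $n^{(\log_2n)/5}$ readings achieves $d(\hat\pi,\pi)\le1/4$ with probability $o(1)$. This holds even if the sensor is known.*

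## 6 Conclusion

Known dynamics can replace knowledge of the observation model. For generic dynamics, identifiability is decided by the number of pairs of states that the sensor distinguishes, regardless of its labels and noise levels. Under smoothing, one unknown balanced bit per step suffices at sample cost $n^{\Theta(\log n)}$.

**Limitations:** The dynamics must be known, and they must be generic or densely perturbed. A particular sparse or deterministic task may lie in the exceptional set. Moment fitting is a nonconvex search with no efficient implementation given here. Action-dependent sensors are covered only for feature-based rewards, at a cost exponential in a power of $K$. The bounds are not intended as practical sample sizes.

## Appendix A: Proofs for Section 4

We use three standard facts about a semialgebraic map $\mathcal Z\to\mathbb R^m$ [21]:

- It does not increase dimension, and preserves dimension if it is injective.
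- If every fiber has dimension at most $e$, then $\dim\mathcal Z\le m+e$.
- Almost every fiber has dimension at most $\dim\mathcal Z-m$, and is empty if this number is negative.

### A.1 Proof of Lemma 1

Let $O^y=\operatorname{diag}(O_s(y))_s$ and $B^y=O^yP$. The probability of the readings $y_1,\dots,y_k$ is $\nu^\top B^{y_1}\cdots B^{y_k}\mathbf 1$.

The span of the vectors $B^{y_1}\cdots B^{y_k}\mathbf 1$ is invariant under $P=\sum_yB^y$, and hence under $P^{-1}$. It is therefore invariant under each $O^y=B^yP^{-1}$. The coordinate projection $\Gamma_C$ onto a class is a polynomial in the $O^y$. So the span contains $\mathbf 1$ and $\mathbf 1_C$, and equals $\mathbb R^n$ by condition 3. The corresponding row vectors span $\mathbb R^n$ by condition 2.

Choose invertible matrices $U_0$ and $X_0$ made of such rows and columns. Build $U_0',X_0'$ from the same strings in the explanation. Then $U_0'X_0'=U_0X_0$, so $G=U_0'^{-1}U_0$ exists and is invertible. Equality of laws shows that $G$ maps the column vector of every string to its primed counterpart. Hence

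$$G\mathbf 1=\mathbf 1,\qquad B'^yG=GB^y,\qquad\nu'^\top G=\nu^\top .$$

Summing over $y$ gives $P'G=GP$, and then $O'^yG=GO^y$. Thus $G_{ss'}\ne0$ implies $O'_s=O_{s'}$. Take $\varsigma$ from any nonzero term of $\det G$.

For the converse, the identities give $B'^y=GB^yG^{-1}$, and the products telescope. ∎

### A.2 Proof of Lemma 2

Row $s$ of a matrix in $\mathcal G_\varsigma$ has $|C|-1$ free parameters, where $C$ is the class of $\varsigma(s)$. The average of this number over $s$ is $n-1-D/n$. Let $I$ consist of $|J|$ rows with the fewest parameters. It suffices to show that these rows determine an element of $\mathcal G_{\varsigma,J}$.

Let $\Xi$ be the difference of two elements that agree on the rows $I$. For $s\in I\setminus J$, we have $P_s\Xi=\Xi_sP=0$.

Suppose $\Xi x=0$, and put $z=\Xi Px$. For $s\notin J$ we have $z_s=P_s\Xi x=0$, and for $s\in I$ we have $z_s=0$. So $z$ is supported on $J\setminus I$. Also $P_sz=0$ for all $s\in I\setminus J$. The square submatrix $P_{I\setminus J,\,J\setminus I}$ is invertible, so $z=0$.

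Thus $\ker\Xi$ is $P$-invariant. Each row of $\Xi$ is supported in one class and sums to zero, so the kernel contains $\mathbf 1$ and each class indicator. Condition 3 gives $\Xi=0$. ∎

### A.3 Proof of Theorem 1

**Coordinates.** The map $(T,R)\mapsto(T,\pi,V)$ is a diffeomorphism, with inverse $R(s,a)=\log\pi(a|s)+V(s)-\gamma T_{sa}V$. It therefore suffices to treat almost every $(T,\pi)$.

Let $E_s=(T_{sa}-T_{s1})_{a\ge2}\in(\mathbf 1^\perp)^{A-1}$. The map $(T,\pi)\mapsto(\pi,P,E)$ is another smooth change of coordinates. We may assume that each $E_s$ is linearly independent. Then $P_{\pi'}$ determines $\pi'$, and $(P_{\pi'}-P)_s\in\operatorname{span}E_s$ for every policy $\pi'$.

Almost every $P$ is regular. Indeed, each condition holds off the zero set of a polynomial, so one example with $P\mathbf 1=\mathbf 1$ suffices for each:

1. A permutation matrix makes any prescribed minor nonzero.
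2. Extend $\nu^\top$ to a basis of rows with unit sums, and permute that basis cyclically.
3. Extend $\mathbf 1,\mathbf 1_C$ to a basis, fix $\mathbf 1$, and permute the other vectors cyclically.
4. The diagonal entries are unconstrained.

If $D=0$, every policy belongs to $\mathcal E$. Assume $D>0$.

**Upper bound.** Fix a regular $P$, a partition into classes, a permutation $\varsigma$, and a nonempty $J\subseteq S$. Let $\mathcal Z$ be the set of pairs $(G,E)$ such that $G\in\mathcal G_{\varsigma,J}$ is invertible and

$$0\ne(GPG^{-1}-P)_s\in\operatorname{span}E_s\qquad\text{for all }s\in J .$$

Among the $(A-1)$-dimensional subspaces of $\mathbf 1^\perp$, those containing a given nonzero vector have codimension $n-A$. Write $m$ for the dimension of the space of all $E$. Projecting to $G$ and using Lemma 2 gives

$$\dim\mathcal Z\le |J|(n-1-D/n)+m-|J|(n-A)=m+\frac{|J|}{n}\big(n(A-1)-D\big).$$

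Now project to $E$. For almost every $E$, the fiber is empty if $D>n(A-1)$. Otherwise it has dimension at most $n(A-1)-D$. There are finitely many partitions, permutations and sets $J$, so by Fubini's theorem one null set serves for all sensors.

By Lemma 1, each $\pi'\in\mathcal E\setminus\{\pi\}$ is determined by a matrix $G$ in one of these fibers, with $J=\{s:p'_s\ne p_s\}$. This proves part 2, the upper bound in part 3, and $\mathcal E=\{\pi\}$ in part 1.

To finish part 1, note that $G$ now commutes with $P$. For a class $C$ and $C'=\varsigma^{-1}(C)$, we have $\Gamma_{C'}=G\Gamma_CG^{-1}$. Hence $\operatorname{tr}(\Gamma_{C'}P)=\operatorname{tr}(\Gamma_CP)$, and condition 4 gives $C'=C$. So $O'=O$. Lemma 2 with $J=\emptyset$ then gives $G=I$, and $\nu'=\nu$.

**Lower bound.** Fix $T$. The invertible elements of $\mathcal G_{\rm id}$ form a group of dimension $n(n-1)-D$. On its product with the positive policies, consider

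$$\Theta(G,\pi')=G^{-1}P_{\pi'}G .$$

The target has dimension $n(n-1)$. By equivariance, the rank of $\Theta$ depends only on $\pi'$. Its derivative at $G=I$ is polynomial in $\pi'$, so the rank is maximal and locally constant at almost every $\pi$.

The constant rank theorem shows that the fiber through $(I,\pi)$ has local dimension at least $n(A-1)-D$. Its projection to $\pi'$ is injective, because $\mathcal G_{{\rm id},\emptyset}=\{I\}$. For $G$ near $I$, the vector $\nu^\top G^{-1}$ is a probability distribution. By Lemma 1, all these policies lie in $\mathcal E$. ∎

### A.4 Proof of Corollary 1

Use $R$ in place of $\phi_0$ as a coordinate, and put $q=\min\{D,n(A-1)\}$. By A.3, the rewards that explain the readings lie in a finite union of manifolds of codimension at least $q$. This union depends on the sensor only through its partition.

The directions from $R$ to the other points of this union form a set of dimension at most $nA-q$ in a projective space of dimension $nA-1$. When $K<q$, almost every projective subspace of dimension $K-1$ misses that set. So for almost all $\phi_1,\dots,\phi_K$, no other weight vector explains the readings. ∎

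## Appendix B: Proofs for Section 5

Call a quantity *bounded* if it is at most $L^{O(1)}$, and *large* if it is at least $L^{-O(1)}$. Write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$.

For probability vectors $p,p'\in\mathbb R^A$,

$$\operatorname{dist}(p,\operatorname{span}p')\ge\frac{\|p-p'\|}{2\sqrt A}.\tag{3}$$

Indeed, the entries of $p-\lambda p'$ sum to $1-\lambda$, so $|1-\lambda|\le\sqrt A\,\|p-\lambda p'\|$, and the triangle inequality gives (3).

Hoeffding's inequality and a union bound show that, with probability $1-\delta$, for all $N$,

$$\max_{|w|\le2\ell+1}|\hat m_w-m_w|\le\tau_N:=\sqrt{\frac{\log(2^{2\ell+4}N^2/\delta)}{2N}} .\tag{4}$$

### B.1 Separating the Policy from the Perturbation

The expert's policy depends on the perturbation. We first isolate a part of the randomness on which it does not depend.

A *decoupled model* consists of a fixed policy $\pi$ and a random matrix

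$$T=T_1+\eta Z\Pi .$$

Here $Z$ has independent standard Gaussian entries, $\eta$ is large, $T_1$ is bounded with $T_1\mathbf 1=\mathbf 1$, and $\Pr(T\notin\Omega^+)\le\delta$. The matrix $\Pi$ projects onto the orthogonal complement of $F=\operatorname{span}(\mathbf 1,v)$, where $v$ is bounded and at distance at least $1/2$ from $\operatorname{span}\mathbf 1$. Note that $Pv$ is not random. We also require:

- **(D1)** Each $e_s$ is at large distance from $F$, and so is $\bar f$ if the expert is visible.
- **(D2)** Both $|\nu^\top Pv-\nu^\top v|$ and $\operatorname{dist}(Pv,\operatorname{span}\mathbf 1)$ are large.

**LEMMA 4 (DECOUPLING).** *For suitable absolute exponents in this definition, any Borel property of $(T,\pi)$ that has probability $1-O(\delta)$ in every decoupled model has probability $1-O(\delta)$ under Definition 3.1.*

*Proof.* Let $c(s)=\log\sum_ae^{R(s,a)}$. Shift $R$ by a constant so that $\max c=-\min c=\omega$. By (1),

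$$c(s)+\gamma\min V\le V(s)\le c(s)+\gamma\max V .$$

Hence $\|V\|_\infty\le\omega/(1-\gamma)$ and $\max V-\min V\ge\omega$. Put $v_0(T)=V/\omega$. If $\omega=0$, the policy does not depend on $T$, and we put $v_0=e_1$.

In both cases $v_0$ is smooth, bounded, and at distance at least $1/\sqrt2$ from the constants. Its Lipschitz constant on $\Omega^+$ is bounded, since contraction of (1) gives $\|V-\tilde V\|_\infty\le\|(T-\tilde T)V\|_\infty/(1-\gamma)$.

Draw independent standard Gaussians $\xi\in\mathbb R^n$ and $Z\in\mathbb R^{nA\times n}$. Put $v=v_0(T)+\eta\xi$, let $v^\perp$ be its projection onto $\mathbf 1^\perp$, and define

$$g(s,a)=\xi(s)/\gamma-T_{sa}\xi,\qquad\Psi(T)=T+\eta\,\frac{g\,(v^\perp)^\top}{\|v^\perp\|^2}+\eta Z\Pi .$$

Then $\Psi(T)\mathbf 1=\mathbf 1$ and

$$\Psi(T)_{sa}v=T_{sa}v_0+\eta\xi(s)/\gamma .\tag{5}$$

The added term does not depend on $a$. So whenever $\Psi(T)$ is stochastic, $\omega v$ solves (1) for it, and *the policy is unchanged*.

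Except with probability $O(\delta)$, both $\xi$ and $Z$ have norm at most $L^2$. Fix such values and take $\eta=L^{-C}$. On $\Omega$, the map $\Psi-\mathrm{id}$ has size and Lipschitz constant at most $\eta L^{O(1)}$, with exponent independent of $C$. For large $C$, therefore, $\Psi$ maps $\Omega$ injectively into $\Omega^+$. Its Jacobian determinant is at least $1-\delta$, and so is the ratio of the smoothing densities at $\Psi(T)$ and $T$. Changing variables gives, for every Borel set $\mathcal B$,

$$\Pr(T\in\mathcal B)\ge(1-\delta)^2\Pr(T\in\Omega,\ \Psi(T)\in\mathcal B).$$

Average over $\xi$ and $Z$. It remains to check that, given $(T,\xi)$, the matrix $\Psi(T)$ is a decoupled model with probability $1-O(\delta)$.

By (5), the new chain satisfies $Pv=M_0Tv_0+\eta\xi/\gamma$. Also $\nu^\top(Pv-v)$ has Gaussian part $\eta(1/\gamma-1)\nu^\top\xi$. Gaussian anti-concentration gives (D2).

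For (D1), each vector $z$ in question is determined by $T$ and has large $\|z^\perp\|$. Anti-concentration and a union bound make every $\operatorname{dist}(v,\operatorname{span}(\mathbf 1,z))$ large. Finally,

$$\operatorname{dist}(z,F)=\|z^\perp\|\operatorname{dist}(v,\operatorname{span}(\mathbf 1,z))/\|v^\perp\| .\qquad∎$$

### B.2 Proof of Lemma 3

Work in a decoupled model with a visible expert. The rows of $aM_0+a'M_1$ have disjoint supports and sums $a+a'\bar f(s)$. So $M_0$ has $n$ large singular values. For every unit vector $(a,a')$, the matrix $aM_0+a'M_1$ has at least $r$ large singular values. This follows from visibility if $|a'|\ge1/3$. Otherwise all row sums exceed $1/2$ in absolute value.

**Two Gaussian estimates.** Let $z_1,\dots,z_t$, with $t\le n$, be independent standard Gaussian vectors. Let $Q$ project orthogonally away from a fixed subspace. All shifts and matrices below are fixed and bounded. Each statement holds except with probability $L^{-3}$.

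- **(G1)** If $QY$ has $t$ large singular values, then the $t$ vectors $Q(c_i+Yz_i)$ have large least singular value.
- **(G2)** If $Q(aY_0+a'Y_1)$ has $2t$ large singular values for every unit $(a,a')$, then the $2t$ vectors $Q(c_{ij}+Y_jz_i)$, $j\in\{0,1\}$, have large least singular value.

For (G1), condition on all vectors but one and project away their span. One large singular value remains, so the remaining vector is at large distance from that span. The least singular value is at least $t^{-1/2}$ times the smallest of these distances.

For (G2), do the same with pairs. Two large singular values remain, so a fixed unit combination of the remaining pair has norm at most $2\tau$ with probability at most $L^{O(1)}\tau^2$. On the event that the Gaussian vectors are bounded, a net of $L^{O(1)}/\tau$ points on the unit circle handles all combinations. Take $\tau=L^{-C}$.

**The matrix $X$.** We grow a subspace $\mathcal W$ whose unit vectors are combinations of the $x_w$ with controlled coefficients. Each step applies $B_0$ or $B_1$ to bounded vectors of $\mathcal W$ and adds the results. If the results have large least singular value after projection away from $\mathcal W$, the coefficient bound grows by a bounded factor. It thus suffices to reach $\mathbb R^n$ with words of length at most $\ell$.

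Start with $\mathcal W=\operatorname{span}(\mathbf 1,\bar f)$, where $\bar f=B_1\mathbf 1$. Reveal $Z\Pi\bar f$. By (D1) and (G2), we may add $B_0\bar f$ and $B_1\bar f$. Let $\mathcal Q\subseteq\mathcal W$ be the span of $\mathbf 1$ and the vectors queried so far.

In each later step, query $t=\dim\mathcal W-\dim\mathcal Q-1$ orthonormal vectors $q_i\in\mathcal W$ orthogonal to $\mathcal Q$ and $v$. They satisfy $\Pi q_i=q_i$ and $q_i\perp\Pi\mathcal Q$. Given the past, the $Zq_i$ are therefore independent standard Gaussians.

Initially $t=1$ and $\dim\mathcal W=2t+2$. While $4t+2\le r$, (G2) lets us add both $B_0q_i$ and $B_1q_i$. This doubles $t$ and preserves $\dim\mathcal W=2t+2$.

When doubling stops, $t\ge r/6$. From then on add only the $B_0q_i$, using (G1), and use fewer vectors in the last step if necessary. This keeps $t$ fixed and fills $\mathbb R^n$ in at most $6n/r+1$ further steps. The total word length is at most $\ell$.

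**The matrix $U$.** Grow two row spaces in the same way: $\mathcal U\subseteq\mathbb R^n$ from the $u_w$, and $\mathcal W\subseteq\mathbb R^{nA}$ from the $u_wM_j$. Start with $\nu^\top$ and $\nu^\top M_0$.

In each step, take an orthonormal basis $\alpha_1,\dots,\alpha_t$ of the part of $\mathcal W$ orthogonal to earlier queries. Reveal

$$h_i=\alpha_iT=\alpha_iT_1+\eta z_i\Pi ,$$

where the $z_i$ are fresh Gaussians. Add the $h_i$ to $\mathcal U$ until it is full. While $4t+2\le r$, add $h_iM_0$ and $h_iM_1$ to $\mathcal W$. Afterwards add only the $h_iM_0$, until $\dim\mathcal W=n$.

During doubling, $\dim\mathcal W=2t-1$, so (G2) applies because $r-2-(2t-1)\ge2t$. The first step puts $\nu^\top P$ in $\mathcal U$ and $\nu^\top PM_0$ in $\mathcal W$.

By (D2), the matrix of inner products of $\nu^\top,\nu^\top P$ with $\mathbf 1,v$ has bounded inverse. Hence these two rows have large least singular value. Moreover, every unit row vector can be written, linearly and with bounded coefficients, as

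$$a\nu^\top+a'\nu^\top P+z\Pi .$$

Consequently, after the first step:

- $z\mapsto z\Pi$ has $n-\dim\mathcal U$ large singular values modulo $\mathcal U$;
- $z\mapsto z\Pi M_0$ has at least $n-\dim\mathcal W$ large singular values modulo $\mathcal W$.

So (G1) justifies all the remaining additions. Within $\ell$ steps we make $n$ queries, which fill $\mathcal U$. This proves (a).

**Part (b).** By (D2) and $P\mathbf 1=\mathbf 1$, the restriction of $P$ to $F$ has large least singular value. Apply (G1) to the images of an orthonormal basis of $F^\perp$, projecting away $PF$.

**Part (c).** Let $d_j$ be the distance from $P^je_s$ to $F+\operatorname{span}(e_s,\dots,P^{j-1}e_s)$. By (D1), $d_0$ is large. Given the earlier queries, $P^{j+1}e_s$ is a known vector plus $\eta d_jM_0z$, with $z$ fresh. Anti-concentration gives $d_{j+1}\ge L^{-O(1)}d_j$ for $j+3<n$, except with probability $L^{-3}$.

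The product of the $k$ singular values is at least $\prod_{j<k}d_j\ge L^{-O(k^2)}$, and each is at most $n$. This proves (c).

There are $O(n^2)$ exceptional events, each of probability at most $L^{-3}$. Lemma 4 completes the proof. ∎

### B.3 Proof of Theorem 2

We prove the following stability property in a decoupled model:

> With probability $1-O(\delta)$, for every $\varepsilon\in(0,1)$, every $(\pi',f',\nu')$ with $f'\in[0,1]^n$ whose moments of length at most $2\ell+1$ are within $(\varepsilon/\Lambda)^{(Cn/r)^b}$ of the truth satisfies $d(\pi',\pi)\le\varepsilon$.

Lemma 4 transfers this to smoothed dynamics. By (4), the fitted moments are within $2\tau_N$ of the truth, so the theorem follows after enlarging $C$.

**Step 1: approximate similarity.** For a policy $\pi'$ and a permutation $\varsigma$, compute $x'_w$ and $X'$ using the sensor means $f\circ\varsigma$. Fix a sufficiently large absolute constant $c$. Call $(\pi',\varsigma)$ *$\tau$-close* if $T\in\Omega^+$, $\sigma_n(X')\ge\Lambda^{-c}$, and there is a matrix $G$ with $\|G\|\le\Lambda^c$ such that

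$$G_{ss'}=0\ \text{ if }|f(\varsigma(s))-f(s')|>\Delta,\qquad\|x'_w-Gx_w\|_\infty\le\tau\ \text{ for }|w|\le\ell+1 .$$

Assume $T\in\Omega^+$ and Lemma 3(a,b). Suppose $(\pi',f',\nu')$ has moment error at most $\rho\le\Lambda^{-C}$. We claim that there is a $\varsigma$ for which $(\pi'',\varsigma)$ is $\Lambda^c\rho$-close whenever $d(\pi'',\pi')\le\rho$.

To prove this, first compute the primed quantities with $f'$. We have $\|U'X'-UX\|\lesssim\rho$, so $\sigma_n(U'),\sigma_n(X')\gtrsim1$. For $G=U'^+U$ and $|w|\le\ell+1$,

$$\|x'_w-Gx_w\|=\|U'^+(U'x'_w-Ux_w)\|\lesssim\rho .$$

In particular $\sigma_n(G)\gtrsim1$. Since $x_{1w}=\operatorname{diag}(f)x_{0w}$, and likewise with primes,

$$\|(\operatorname{diag}(f')G-G\operatorname{diag}(f))PX\|\lesssim\rho .$$

Therefore $|f'(s)-f(s')|\,|G_{ss'}|\lesssim\rho$.

Deleting the entries of $G$ smaller than $\sigma_n(G)/n$ in absolute value leaves it invertible. So some permutation has $|G_{s,\varsigma(s)}|\gtrsim1$ for all $s$. It follows that $\|f'-f\circ\varsigma\|_\infty\lesssim\rho$, and that the entries required to vanish are $\lesssim\rho$. Set those entries to zero, replace $f'$ by $f\circ\varsigma$, and replace $\pi'$ by $\pi''$. All resulting errors are $\lesssim\rho$, which proves the claim.

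**Step 2: one competitor.** Fix $(\pi',\varsigma)$ and a set $J$ of $j$ states on which $\|p'_s-p_s\|\ge\rho$. For $\tau,\rho\le1$ we show

$$\Pr\big((\pi',\varsigma)\text{ is }\tau\text{-close}\big)\le\Big[(\Lambda^{O(1)}/\rho)^n\,\tau^{r-2}\Big]^j.\tag{6}$$

Condition on $P$ and on the rows $T_{sa}$ with $s\notin J$. This fixes all $x_w$ and the rows of $P'$ outside $J$. By (3), the rows $P'_s$ for $s\in J$ are conditionally independent Gaussians with covariance at least $\frac{\eta^2\rho^2}{4A}\Pi$.

By visibility, each row of $G$ has at least $r$ prescribed zeros. Divide the possible values of the rows $G_J$ into at most $(\Lambda^{O(1)}/\tau)^{j(n-r)}$ cells of diameter $\tau$.

Consider two $\tau$-close outcomes $P',\tilde P'$ whose matrices $G_J$ lie in the same cell. Induction on $|w|\le\ell+1$ gives

$$\|x'_w-\tilde x'_w\|_\infty\le(2+\sqrt n)\tau .$$

On $J$, this follows directly from closeness. Outside $J$, both outcomes apply the same substochastic rows to vectors of shorter words.

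Since $x'_{0w}=P'x'_w$, we obtain $\|(P'-\tilde P')X'\|\lesssim\tau$, and hence $\|P'-\tilde P'\|\lesssim\tau$. Each cell thus confines each of the $j$ Gaussian rows to a ball of radius $\lesssim\tau$. As $\Pi$ has rank $n-2$, this has probability at most $(\Lambda^{O(1)}\tau/\rho)^{j(n-2)}$. Summing over cells proves (6).

**Step 3: all competitors.** Put $\rho_0=\varepsilon$ and $\rho_{i+1}=(\rho_i/\Lambda)^{Cn/r}$. Suppose a competitor has moment error at most $\rho_b$ and $d(\pi',\pi)\ge\varepsilon$. The sets

$$J_i=\{s:\|p'_s-p_s\|\ge\rho_i\}$$

are nonempty and increasing. So some $i<b$ satisfies $|J_{i+1}|\le n^{1/b}|J_i|$.

Define $\pi''$ by using $p_s$ outside $J_{i+1}$ and rounding $p'_s$ on $J_{i+1}$ to a fixed $\rho_{i+1}$-net of the simplex. The net has at most $(3/\rho_{i+1})^A$ points. By Step 1, $(\pi'',\varsigma)$ is $\Lambda^c\rho_{i+1}$-close for some $\varsigma$. It differs from $\pi$ by at least $\rho_i/2$ at every state of $J_i$.

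For $|J_i|=j$, there are at most $n!\,4^n(3/\rho_{i+1})^{jr/4}$ choices of $(\varsigma,J_i,J_{i+1},\pi'')$, because $An^{1/b}\le r/4$. Also $r\ge8$, so $r-2-r/4\ge r/2$. By (6), the probability that any choice is close is at most

$$\Big[(\Lambda^{O(1)}/\rho_i)^n\rho_{i+1}^{r/2}\Big]^j\le(\rho_i/\Lambda)^{nj}$$

for large $C$. Summing over $i$ and $j$ gives $O(\delta\varepsilon)$, and summing over dyadic $\varepsilon$ gives $O(\delta)$. Finally, $\rho_b\ge(\varepsilon/\Lambda)^{(2Cn/r)^b}$. Enlarging $C$ proves the stability property. ∎

### B.4 Proof of Theorem 3

**Estimating the traces.** Assume Lemma 3(a). The exact matrices are $H=UX$ and $H_0=UPX$. So $W=H_0H^+=UPU^+$ satisfies $\operatorname{tr}W^j=\operatorname{tr}P^j$ for $j\ge1$.

For matrices of equal rank, $\|Y^+-\tilde Y^+\|\le3\|Y^+\|\|\tilde Y^+\|\|Y-\tilde Y\|$ [22]. With (4), this gives $\|\hat W-W\|\lesssim\tau_N$ once $\tau_N\le\Lambda^{-C}$. All powers of $W$ have norm $\lesssim1$, because $P$ is stochastic. Expanding $\hat W^j$ around $W$ gives

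$$|\operatorname{tr}\hat W^j-\operatorname{tr}P^j|\lesssim\tau_N\qquad(1\le j\le n).\tag{7}$$

**The traces separate policies.** We now work directly with smoothed dynamics. Put $k=4K+3$ and

$$\Phi_\theta(T)=\big(\operatorname{tr}P_{\pi_{\theta^*}}^j-\operatorname{tr}P_{\pi_\theta}^j\big)_{j=1}^k ,$$

where both policies are computed for $T$. The policies and $\Phi$ have bounded first and second derivatives on $\Omega^+\times[-1,1]^K$. This follows by differentiating (1): the values are bounded, and the only inverse that occurs is $(I-\gamma P_{\pi_\theta})^{-1}$.

Fix $\theta$. Let $\mathcal B_\theta$ be the set of $T\in\Omega$ such that Lemma 3(c) holds, $\|\Phi_\theta(T)\|\le\tau$, and $d(\pi_\theta,\pi_{\theta^*})\ge\varepsilon$.

Take $T\in\mathcal B_\theta$, and a state $s$ at which the rows $p_s$ of $\pi_{\theta^*}$ and $p'_s$ of $\pi_\theta$ differ by at least $\varepsilon$. By (3), some unit $\alpha\in\mathbb R^A$ has $\alpha\cdot p'_s=0$ and $\alpha\cdot p_s\ge\varepsilon/(2\sqrt A)$.

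Perturb only the rows at $s$, in the direction $\dot T_{sa}=\alpha_az^\top$, where $z$ is orthogonal to $\mathbf 1$ and to both value functions. Both solutions of (1) stay fixed, and so does $P_{\pi_\theta}$. The derivative of $\Phi_\theta$ in this direction is therefore

$$\big(j\,(\alpha\cdot p_s)\,z^\top P^{j-1}e_s\big)_{j=1}^k .$$

There are at most three constraints on $z$. By Lemma 3(c), the derivative of $\Phi_\theta$ at $T$ has at least $4K$ singular values of size at least $\kappa=\varepsilon L^{-O(K^2)}$.

Let $\tau\le L^{-C}$, and consider a Frobenius ball of radius $\sqrt\tau$ containing a point $T_0\in\mathcal B_\theta$. By Taylor's theorem, every other point $T$ of $\mathcal B_\theta$ in the ball satisfies

$$\|\mathrm d\Phi_\theta(T_0)(T-T_0)\|\le L^{O(1)}\tau .$$

These points are confined to width $L^{O(1)}\tau/\kappa$ in $4K$ orthogonal directions. They occupy at most a fraction $(L^{O(1)}\sqrt\tau/\kappa)^{4K}$ of the ball. The smoothing density varies by at most a factor of two on such a ball. Averaging over its center gives

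$$\Pr(\mathcal B_\theta)\le2\big(L^{O(1)}\sqrt\tau/\kappa\big)^{4K}.$$

Take a union bound over a net of $(L^{O(1)}/\tau)^K$ weight vectors, fine enough that rounding changes $\Phi_\theta$ and the policy by at most $\tau/2$. The total probability is at most $(L^{O(1)}\tau/\kappa^4)^K$. For $\tau=\varepsilon^5L^{-C_0K^2}$ with $C_0$ a large absolute constant, this is at most $\delta$.

Outside this event and the exceptional event of Lemma 3, a visible expert therefore satisfies, for all $\theta$,

$$\|\Phi_\theta(T)\|\le\tau/2\quad\Longrightarrow\quad d(\pi_\theta,\pi)\le2\varepsilon .$$

By (7), the stated sample size and grid spacing ensure $\|\Phi_{\hat\theta}(T)\|\le\tau/2$ when $C$ is large. Replacing $\varepsilon$ by $\varepsilon/2$ proves the error bound.

The grid has $L^{O(K^3)}\varepsilon^{-5K}$ points. Each is evaluated to the required accuracy by value iteration and matrix multiplication, which gives the operation count. ∎

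### B.5 Proof of Theorem 4

Take $\bar T$ and $\nu$ uniform, $\sigma=1/(2n\zeta)$, and the sensor $y=\mathbb 1\{s\le n/2\}$. The expert is $(n/2,1/3)$-visible. Choose each $\pi(1|s)$ independently and uniformly from $\{1/4,3/4\}$, and put $R=\log\pi$. Then $V=0$, and this policy is soft-optimal for every $T$.

With probability $1-\delta-o(1)$, we have $T\in\Omega$ and $\|Z\|\le4\sqrt n$. Fix such a $T$. For every policy, the entries of $P$ lie in $[\frac1{2n},\frac3{2n}]$, and

$$\|P-\mathbf 1\mathbf 1^\top/n\|\le n^{-1/2}.$$

Let $\mu,\tilde\mu$ be distributions with entries in this interval. Each gives mass at least $1/4$ to either half $S'$ of the states. Conditioning on $S'$ therefore yields

$$\Big\|\frac{\mu_{S'}}{\mu(S')}-\frac{\tilde\mu_{S'}}{\tilde\mu(S')}\Big\|\le4\|\mu-\tilde\mu\|+16\|\tilde\mu_{S'}\|\,|\mu(S')-\tilde\mu(S')|\le16\|\mu-\tilde\mu\| .$$

The difference sums to zero, so the next transition multiplies its norm by at most $n^{-1/2}$. Each filtering step thus contracts by $16/\sqrt n$.

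Put $k=\lfloor\frac12\log_2n\rfloor$ and $\tau=(16/\sqrt n)^k$. Predicting the next reading from the last $k$ readings, starting from the uniform distribution, incurs error at most $\tau$. Record these predictions for all histories of length at most $k$ in a table, rounded to accuracy $\tau$. The number of possible tables is at most

$$(2/\tau)^{2^{k+1}}=\exp\big(O(\sqrt n\log^2n)\big).$$

By coupling, any $N$ readings are within total variation $2N\tau$ of readings generated from the table, however they are divided into demonstrations. An estimate with $d(\hat\pi,\pi)\le1/4$ identifies one of $2^n$ equally likely policies. From the table alone, this succeeds with probability at most the number of tables divided by $2^n$. The overall success probability is therefore at most

$$2N\tau+2^{-n}\exp\big(O(\sqrt n\log^2n)\big).$$

Since $\log_2(1/\tau)=(\frac14-o(1))(\log_2n)^2$, this is $o(1)$ for $N\le n^{(\log_2n)/5}$. ∎
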